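# Moving Servers and Clients in Euclidean Space of Fixed Dimension: An Approximation Ratio Below Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the facility-location movement problem, also known as constrained $k$-center. Given $k$ servers and $n$ clients in $\mathbb{R}^d$, the task is to move them so that every client meets a server and the longest Euclidean move is as short as possible. On a line the problem is solvable in linear time for sorted input. In the plane it is NP-hard to approximate within 1.8279, and the best known ratio has been 2, obtained by not moving the servers at all. We show that for every fixed $d$ there are a constant $\varepsilon_d>0$ and a deterministic polynomial-time $(2-\varepsilon_d)$-approximation algorithm. In graphs no such improvement is possible unless P=NP. The constant $\varepsilon_d$ is extremely small, and the exponent of the running time depends on $d$.

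## 1 Introduction

Let $S=\{s_1,\dots,s_k\}$ be a set of *servers* and $Q$ a set of $n$ *clients* in $\mathbb{R}^d$. In the *facility-location movement* problem, both servers and clients may move. Every client must finish at the location of some server, and the largest distance traveled is to be minimized.

A solution is determined by the final server locations $c_1,\dots,c_k$, which we call a *placement*. Its *cost* is the smallest $r$ such that $|c_i-s_i|\le r$ for all $i$ and every client is within distance $r$ of some $c_i$. Equivalently, we must cover $Q$ by $k$ balls of the smallest common radius, with the $i$-th ball containing $s_i$. This form is called the *constrained $k$-center* problem [8]. Denote the optimal cost by $r_{opt}$.

Every client is within distance $2r_{opt}$ of a server, so leaving the servers in place is a 2-approximation. In graphs this ratio is optimal unless P=NP [10]. On a line, Li and Wang [14] solved the problem exactly in $O(n+k)$ time for sorted input. In the plane, Dumitrescu and Jiang [8] proved that approximation within 1.8279 is NP-hard. To our knowledge, no polynomial-time algorithm with a constant ratio below 2 has been known for any $d\ge2$.

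In this paper we give a deterministic polynomial-time $(2-\varepsilon_d)$-approximation for every fixed $d$, under the Euclidean distance, where $\varepsilon_d>0$ depends only on $d$ (Theorem 12). The algorithm serves all clients and uses no additional servers. We work in the real RAM model with square roots. The value of $\varepsilon_d$ is far too small to be of practical use. The point of the result is that 2 is not the approximation threshold.

### 1.1 Related Work

Demaine et al. [7] introduced the problem in graphs and gave the 2-approximation. Friggstad and Salavatipour [10] proved the matching lower bound. Dumitrescu and Jiang [8] studied the geometric version. Besides the hardness result, they gave algorithms parameterized by $k$ and a dynamic program for the line, which Li and Wang [14] accelerated to linear time.

The ordinary $k$-center problem has no servers. It admits a 2-approximation [11, 13] and is NP-hard to approximate within 1.822 in the plane [9]. See [5, 6] for algorithms and lower bounds in which the running time is superpolynomial in $k$. When balls may be placed anywhere, a ball saved in one region can be spent in another. The shifting technique [12] relies on such an exchange, as it opens extra balls along the boundaries of a partition. In our problem every ball is tied to its own server, so this exchange is unavailable. We make no claim about the ordinary problem.

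The closest result in spirit is due to Nagarajan, Schieber, and Shachnai [15]. For Euclidean $k$-supplier they improved the metric ratio 3 to $1+\sqrt3$ by a reduction to edge cover; see [3] for extensions.

We borrow four ideas: the threshold method of Hochbaum and Shmoys [13], region growing [4], the matching argument for minimal unsatisfiable formulas in Aharoni and Linial [1], and the halving argument Alon [2] used for the strong chromatic number. Standard facts on flows, matchings, and linear programming can be found in [16].

### 1.2 Our Approaches

Scale so that $r_{opt}=1$. After some preprocessing, all servers make very short moves, so only clients at distance almost 2 from the servers matter. Suppose a server moves by $t$ in an arbitrary direction. In any unit ball containing that server, it can lose only the clients in a spot of radius $O(\sqrt t)$. A second server that moves much farther toward the spot covers all of them. Hence, if the moves have widely different lengths, one server per spot may suffice, and the problem begins to look like a matching problem.

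The difficulty is that the spots depend on the scale, and no single scale works everywhere. We therefore treat the servers in small groups, each at its own scale. A group must serve every spot that it disturbs, including those on its boundary. To pay for this, we perturb a fractional solution so that every branching point has a constant surplus. Since the volume of a Euclidean ball grows polynomially, the surplus inside a suitable ball pays for its boundary. Long paths without branching have no surplus and are treated separately.

We also use the fact that a server can gain in two directions at once unless they are opposite. Such double service is requested only with a tiny fractional weight, which allows us to round without conflicts.

Section 2 reduces the input to a bounded number of directions per server. Section 3 turns these into a weighted system of clauses. Section 4 rounds the system and places the servers.

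## 2 Reducing the Problem to Ports

The value $r_{opt}$ is the radius of the smallest ball enclosing some set of at most $d+1$ input points, so it has polynomially many candidates. The case $r_{opt}=0$ is trivial. For each positive candidate, we scale it to 1 and run the procedure below, abandoning the run if it fails or exceeds its time bound. We return the best placement found.

It therefore suffices to compute a placement of cost at most $2-\varepsilon$ under the assumption $r_{opt}\le1$. All constants depend only on $d$, and $\varepsilon$ is fixed in Section 3.1.

We say that server $i$ *covers* a point $q$ if $|q-c_i|\le2-\varepsilon$. A *unit cover* of a set of clients by a set $A$ of servers consists of one unit ball containing each server of $A$, such that the balls together contain the clients. An instance is *feasible* if all its clients have a unit cover. Let $B(p,r)$ denote the closed ball with center $p$ and radius $r$.

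### 2.1 Observations

A *port* of server $i$ is a pair $a=(i,u)$, where $u$ is a unit vector. We identify it with the ball $D_a=B(s_i+u/2,\,3/2)$, and we call $T_a=s_i+2u$ its *tip*. Note that $T_a\in D_a\subseteq B(s_i,2)$. Every unit ball containing $s_i$ lies in some port of $i$: take $u$ pointing toward its center.

**Lemma 1** *Let $a=(i,u)$ be a port, let $0<t\le1/2$, and suppose $\varepsilon\le t^2$.*

*(a) Every $q\in D_a$ satisfies $|q-T_a|^2\le12\,(2-|q-s_i|)$.*

*(b) If $|c_i-s_i|\le t$, then $i$ covers every $q\in D_a$ with $|q-T_a|\ge5\sqrt t$.*

*(c) If $c_i=s_i+tm$ for a unit vector $m$ with $\langle m,u\rangle\ge5\sqrt t$, then $i$ covers every point within distance $t^2$ of $D_a$.*

**Proof.** Let $y=q-s_i$ with $q\in D_a$. Then $\langle y,u\rangle\ge|y|^2-2$. Hence $|y-2u|^2\le12-3|y|^2\le12(2-|y|)$, which is (a).

If $|q-T_a|\ge5\sqrt t$, then (a) gives $|y|\le2-2t$. Thus $|q-c_i|\le2-t\le2-2t^2$, which proves (b).

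For (c), it suffices to prove the same bound $2-2t^2$ when $|q-T_a|<5\sqrt t$. In that case $\langle y,m\rangle\ge5\sqrt t\ge5t$, so $|y-tm|^2\le4-9t^2\le(2-2t^2)^2$. □

### 2.2 Computing the Ports

We simplify the instance by three rules. Each places some servers and deletes them, together with clients that they cover.

**Rule 1.** Partition space into cubes of diameter $1/(5d)$. If a cube with center $z$ contains $2d$ servers, place them at the points $z\pm e_j/\sqrt d$, where $e_1,\dots,e_d$ is the standard basis. Delete them and all clients within distance 2 of their original locations.

These servers move by at most 1.2. A deleted client has distance $\rho\le2+1/(5d)$ from $z$. Its squared distance to the nearest new location is at most $\rho^2-2\rho/d+1/d\le4-2/d$. It is therefore covered if $\varepsilon\le1/(2d)$. The remaining instance is feasible, since a unit ball containing a deleted server contains only deleted clients.

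When Rule 1 no longer applies, every ball of radius 10 contains at most $C_0$ servers, for a constant $C_0$.

Fix $0<\theta\le1/2$ such that, for any $C_0$ vectors $y$ of length at least 1, some unit vector $m$ satisfies $|\langle m,y\rangle|\ge2\theta$ for all of them. Any sufficiently small $\theta$ works, because each vector then excludes less than a $1/C_0$ fraction of the unit sphere. Choose $h>0$ with $14C_0\sqrt h\le\theta$, and let $\lambda=\theta h/40$.

From now on, every server will move by at most $h/2$, and $\varepsilon\le h/2$. We may thus delete all clients within distance $2-h$ of a remaining server. Join two remaining clients if their distance is at most $7\sqrt h$, and call the connected components *sites*. The sites are not recomputed when further clients are deleted.

**Observation 1** *A unit ball containing a server meets at most one site. Every site has diameter at most $\theta$, and at most $C_0$ sites meet any ball of radius 3.*

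**Proof.** By Lemma 1(a), the clients in such a unit ball are within $\sqrt{12h}$ of one tip. They are therefore pairwise adjacent, which proves the first claim.

Fix a unit cover. A shortest path between two clients has at most two vertices in each of its balls. A shortest path with $2C_0+1$ vertices would stay within distance 1 of its first vertex. It would then be covered by at most $C_0$ of the balls, which is impossible. So the diameter of a site is at most $14C_0\sqrt h\le\theta$.

Finally, different sites meeting a ball of radius 3 need different servers, all within distance 5 of its center. □

**Rule 2.** Suppose two servers $s$ and $s'$ are within distance $\lambda$. Choose a client $z$ in each site that meets $B(s,3)$, and a unit vector $m$ with $|\langle m,z-s\rangle|\ge2\theta$ for all chosen clients. Place the two servers at $s\pm tm$, where $t=h/4$. Delete them and all clients within distance 2 of $s$ or $s'$.

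A deleted client $q$ satisfies $|\langle m,q-s\rangle|\ge\theta$. Its squared distance to one of the new locations is at most $(2+\lambda)^2-2t\theta+t^2\le4-t\theta/2$. It is therefore covered if $\varepsilon\le\theta h/32$. Feasibility is preserved as before.

**Rule 3.** Suppose a site $V$ has no unit cover by the servers other than $i$. Move $i$ by $t=h/4$ toward a client of $V\cap B(s_i,2)$. Delete $i$ and the clients of $V\cap B(s_i,2)$.

In a unit cover of the instance, the ball of $i$ must meet $V$, so it meets no other site. Hence feasibility is preserved. If $m$ is the direction of the move, every deleted client $q$ has $\langle m,q-s_i\rangle\ge2-h-\theta\ge1$. Thus $|q-c_i|^2\le4-t$, and $q$ is covered.

Unit covers of a site can be found in polynomial time. At most $C_0$ servers are within distance 2 of $V$. The ball of server $i$ may be taken concentric with the smallest ball enclosing some set of at most $d+1$ points of $V\cup\{s_i\}$.

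We apply Rules 2 and 3 until neither applies.

**Lemma 2** *There is an integer constant $C\ge2$ such that, in polynomial time, we can compute a set of ports and a mass $x_a\ge0$ for each, with the following properties.*

*(P1) Any two servers are more than $\lambda$ apart. Any ball of radius 10 contains at most $C$ servers, and they own at most $C$ ports in total.*

*(P2) The ports of each server have total mass at most 1. The ports containing each client have total mass at least 1.*

*(P3) Every client lies in ports of two different servers.*

**Proof.** Consider each site $V$ and each set $A$ of servers within distance 2 of $V$. If $V$ has a unit cover by $A$, fix one, and create a port containing each of its balls. Each server receives at most $C_02^{C_0}$ ports, so (P1) holds. Property (P3) holds because Rule 3 does not apply.

By Observation 1, a unit cover of the instance uses disjoint sets of servers for different sites. The covers that we fixed for these sets give a 0/1 solution of the linear system (P2). So the system is solvable, and we solve it by linear programming. □

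From now on, "port" always means one of these ports.

## 3 Building a System of Clauses

### 3.1 Preliminaries

**Constants.** Let

$$\kappa=2^{-12C^2},\qquad \eta=\frac{\kappa}{4C^2},\qquad \delta=\frac{\eta}{4C^2},\qquad M=\frac1\kappa+1 .$$

By (P1), the servers in a ball of radius $\rho\ge1$ own $O(\rho^d)$ ports. We can therefore fix an integer $J$ such that, for $R=J(5M+5)$, the servers in any ball of radius $R$ own fewer than $(1+\delta/2)^{J-1}$ ports. Let $L$ bound the number of servers in a ball of radius $2R+40$, and let $K=L^2((2CL)^2+1)$.

**Levels.** The *levels* are $t_0=\min\{h/2,\lambda^2/10,1/100\}$ and $t_{\ell+1}=t_\ell^{10}$. Any two levels $t'<t$ satisfy

$$10\sqrt{t'}\le t^2. \tag{1}$$

We cut the first $K(L+2)$ levels into $K$ blocks of $L+2$ consecutive levels, called *windows*. In a window, $\beta$ denotes the largest level and $\alpha$ the smallest. The $L$ levels between them are its *working levels*. We have $\alpha\le\beta/100$, and $5\sqrt t\le\beta/5$ for every working level $t$.

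The next $M$ levels are the *bottom levels*, which we write as $\tau_1<\dots<\tau_M$. Finally, let $\varepsilon=\min\{\tau_1^2,\ \theta h/32,\ 1/(2d)\}$.

A server *serves* a port at level $t$ if it moves by $t$ and covers every point within distance $t^2$ of the port.

**Clauses.** A *clause* is a set of weighted *options*, one of which will be selected in Section 4. An option asks some servers to serve some ports. Each server has one *token* and at most two *slots*. A *regular* option uses one slot, and a *special* option uses a set of tokens. A selection is *admissible* if it uses no slot or token twice. We will build clauses with the following properties.

- (W1) The options of each clause have total weight at least 1.
- (W2) The options using each slot have total weight at most 1.
- (W3) Each special option has weight at most $\kappa$ and uses at most $2C$ tokens. Each token is used by at most $3C$ special options.

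**States.** The construction proceeds in steps, which remove clients and *retire* servers. A server is *live* until it retires. A port may be *frozen* or *discarded*, but only when it contains no remaining client. A port is *live* if its owner is live and it is neither frozen nor discarded.

Independently of this, every port is initially *main* and may be flagged, permanently, as a *side* port. Side ports are served through tokens, and they remain usable after their owner retires.

We maintain two invariants:

- Every main port containing a remaining client is live.
- The live and frozen ports of a server have total mass at most 1.

The mass of a port changes only when it is frozen.

**Steps.** Color the servers with $L$ colors so that servers within distance $2R+40$ receive different colors. Take the servers in order of color. For each, perform steps centered at its location $z$ until it has retired. Every step will retire at least one server, and only servers within distance $R$ of $z$.

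A step uses the highest window satisfying two conditions.

1. It is lower than the windows of all earlier steps centered within distance $2R+40$ of $z$.
2. Among the points $s_i\pm2u$, where $(i,u)$ is a port of a server within distance $R+20$ of $z$, no two have a distance strictly between $\alpha$ and $\beta$.

**Lemma 3** *Every step finds a window.*

**Proof.** Each center is used at most $L$ times. Consider a sequence of steps in which each is later than the previous one and centered within $2R+40$ of it. It has at most one center of each color, and hence at most $L^2$ steps. Condition 2 concerns at most $2CL$ points, and each of their distances excludes at most one window. So $K$ windows suffice. □

A server will finally move by a working level of the step in which it retires, by a bottom level, or not at all. Fix a step with center $z$, and let $S(\rho)$ be the set of live servers within distance $\rho$ of $z$. Condition 1 gives the following.

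**Observation 2** *A server of $S(R+20)$ finally moves by at most the largest working level of this step. If it does not retire in this step, it moves by at most $\alpha$.*

### 3.2 Clusters and Side Ports

Call two of the points in Condition 2 *close* if their distance is at most $\alpha$. This is an equivalence relation, and points that are not close are at least $\beta$ apart.

The step begins by removing every client $q\in B(z,R+15)$ that lies in a live port $a$ with $|q-T_a|>\beta/3$. Such a client will be covered, by Observation 2 and Lemma 1(b). We then discard all live ports that contain no remaining client.

A *cluster* is a maximal set of live ports with close tips. We consider only clusters that contain a port of a server in $S(R+5)$. The *clients of a cluster* are the remaining clients in its ports. Such a client is within $\beta/3$ of the tips of all its live ports, so all of these ports belong to the cluster.

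**Observation 3** *If a client of a cluster $v$ was a client of a cluster $v^*$ in an earlier step, then every client of $v$ was a client of $v^*$.*

**Proof.** The two clusters share a port of that client. By Condition 1, the later window is lower. Hence $v\subseteq v^*$. □

The *items* of a server $i\in S(R+5)$ are of two kinds:

- each frozen port of $i$;
- for each cluster $v$ containing ports of $i$, the set of those ports, denoted by $(i,v)$.

The mass of an item is the total mass of its ports, and we write $x(i,v)$ for the mass of $(i,v)$. When a port is frozen, the other ports of its owner in that cluster will be discarded. Since later windows are lower, distinct items of a server never have close tips.

Two items of $i$ are *opposite* if the tips of one are close to the reflections through $s_i$ of the tips of the other. An *axis* is an item together with its opposite item, if there is one. We always flag whole axes, and axes can only split or shrink in later steps. So every axis is entirely main or entirely side.

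We need a few more terms.

- A main item $(i,v)$ is *fixed* if one of its ports contains all clients of $v$. Otherwise it is *free*.
- A cluster is *supported* if each of its clients lies in a side port.
- $X(v)$ is the total mass of the main ports in $v$.
- An *anchor* is a main item of mass at least $\eta$ that is frozen, or fixed, or lies in a cluster $v$ that is supported or has $X(v)\ge1+\eta$.

As long as a server of $S(R+5)$ has a main axis without an anchor, we flag all ports of that axis as side ports.

**Lemma 4** *The following statements hold at all times.*

*(a) Every side port has mass less than $2C\eta$. If it is frozen or contains a client of an unsupported cluster, its mass is less than $\eta$.*

*(b) If $v$ is unsupported and $X(v)<1+\eta$, then every port of a free item of $v$ has mass less than $2C\eta$.*

*(c) The side ports of one server that contain clients of one cluster were flagged together, as part of a single item.*

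**Proof.** We first derive (b) from (a). By (a) and (P2), the main ports containing a client of $v$ have mass at least $1-C\eta$. A port of a free item misses some client. Its mass is therefore at most $X(v)-(1-C\eta)<2C\eta$.

We prove (a) by induction over the flagging operations. Flagging an item of mass less than $\eta$ does no harm. A flagged item of mass at least $\eta$ is not an anchor. So it is a free item $(i,v)$, where $v$ is unsupported and $X(v)<1+\eta$. By (b), its ports have mass less than $2C\eta$.

Consider a client of $v$ that lies in no side port. Its main ports have mass at least 1, so one of them belongs to $(i,v)$; otherwise $X(v)\ge1+\eta$. Thus $v$ becomes supported when the item is flagged. By Observation 3, every later cluster with a client in one of these ports is also supported. This proves (a).

For (c), let $a$ and $a'$ be two such ports, with $a$ flagged no later than $a'$. Let $v^*$ be the cluster containing $a$ when it was flagged. By Observation 3, $a'$ contains a client of $v^*$. As $a'$ was live then, it belonged to $v^*$ and hence to the same item as $a$. □

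Since $2C^2\eta=\kappa/2$, Lemma 4(a) gives:

$$\text{the main ports containing any remaining client have mass at least } 1-\kappa/2. \tag{2}$$

Also, a free item as in Lemma 4(b) has mass at most $\kappa/2$.

In the next lemma, main items are those of the step in which the server retires. A *side item* is an item that was flagged in that step or earlier.

**Lemma 5** *At any working level of the step in which it retires, and at any bottom level, a server can serve all ports of any of the following: one item; two main items on different axes; a main item and a side item.*

**Proof.** Consider two items. They lie on different axes in the retiring step or, in the last case, they were contained in items on different axes when the side item was flagged. Let $\alpha$ and $\beta$ refer to that step, and choose directions $u$ and $u'$ of ports from the two items.

The items are not opposite, so $|u+u'|\ge\beta/2$. The unit vector $m=(u+u')/|u+u'|$ has inner product at least $\beta/4$ with both $u$ and $u'$. The direction of every other port involved is within $\alpha/2$ of $u$ or $u'$. Its inner product with $m$ is therefore at least $\beta/5\ge5\sqrt t$, where $t$ is the level of the move. Now Lemma 1(c) applies. For a single item, take $m=u$. □

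### 3.3 Credits and Demands

The *weight* of an item of mass $x$ is $w=(1-\delta)x+\delta/2$. A server is *simple* if it has at most one main axis, and *compound* otherwise.

Each main item $(i,v)$ receives a *credit* $g(i,v)$, defined in three stages.

1. Start with its weight if it is free, and with 0 if it is fixed.
2. If $i$ is compound, add $\delta/2$.
3. If $i$ is compound and has a free anchor, choose one such anchor and subtract $C\delta$ from its credit.

Credits are nonnegative, since $(1-\delta)\eta\ge C\delta$. The *budget* of $i$ is $b_i=\sum_v g(i,v)$.

For a set $F$ of servers, let $N(F)$ be the set of clusters in which a server of $F$ has a main item. The rest of the step concerns only clusters of $N(S(R))$, whose servers all lie in $S(R+5)$.

Let $\phi(v)$ be the total weight of the fixed items of $v$, plus $\kappa$ if $v$ is supported. The *demand* of $v$ is $\mathrm{dem}(v)=\max\{0,1-\phi(v)\}$.

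A cluster $v$ is *tight* if it is unsupported, $X(v)<1+\eta$, and it has exactly two main items, both belonging to simple servers. Otherwise it is *rich*.

**Lemma 6** *Every cluster satisfies $\sum_i g(i,v)\ge\mathrm{dem}(v)$. A rich cluster with positive demand satisfies $\sum_i g(i,v)\ge\mathrm{dem}(v)+\delta/2$.*

**Proof.** Let $W=\phi(v)+\sum_i g(i,v)$. It suffices to show that $W\ge1$, and that $W\ge1+\delta/2$ when $v$ is rich. The subtractions at $v$ total at most $C^2\delta=\eta/4$.

If $v$ is supported, then (2) gives $W\ge(1-\delta)(1-\kappa/2)-\eta/4+\kappa\ge1+\delta$.

If $X(v)\ge1+\eta$, then $W\ge(1-\delta)(1+\eta)-\eta/4\ge1+\delta$.

In the remaining case, $v$ has no free anchor, so nothing is subtracted. Some client of $v$ lies only in main ports. By (P2) and (P3), $X(v)\ge1$ and $v$ has at least two main items. Hence $W\ge(1-\delta)+2\cdot\delta/2=1$. A third item or a compound server adds another $\delta/2$. □

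A tight cluster has $X(v)\ge1$, and its free items have mass at most $\kappa/2$. There are thus two possibilities.

- Both items are fixed. Then the demand is 0.
- One item $(i,v)$ is fixed and has mass at least $1-\kappa/2$, and the other item $(j,v)$ is free. We then call $v$ an *arc* from $i$ to $j$.

A server has at most one outgoing arc, and the two servers of an arc are within distance 5. A *chain* is a directed path of $M$ arcs through distinct servers of $S(R)$.

If a chain exists, the step ends as in Section 3.4. Otherwise it ends as in Section 3.5. Both cases use the following operations.

- To *resolve* a cluster is to remove its clients and discard those of its ports that are not frozen.
- While resolving a cluster, we may *freeze* one of its main items at one of the item's ports. That port receives the mass of the whole item. It becomes an option, with the weight of the item, that asks its owner to serve it. The type of this option is settled when the owner retires. If the port is still main then, the option is regular. Otherwise it is special and uses the owner's token.
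- The *side option* of a cluster is a special option of weight $\kappa$. It asks for all side ports that contain a client of the cluster, and it uses the tokens of their owners. By Lemma 4(c), it asks each server for ports of only one side item.

### 3.4 Retiring a Chain

Let the chain have servers $i_0,\dots,i_M$ and arcs $v_1,\dots,v_M$, where $v_r$ goes from $i_{r-1}$ to $i_r$. Let $f_r$ be a port of $i_{r-1}$ containing all clients of $v_r$. Each *inner* server $i_r$, $1\le r\le M-1$, has exactly two main items, $(i_r,v_r)$ and $(i_r,v_{r+1})$, and they are opposite.

For $2\le r\le M$, call a client of $v_r$ *deep* if it is within $5\sqrt{\tau_{r-1}}$ of the tip of $f_r$. Call $r$ a *break* if every deep client of $v_r$ lies in a side port.

We freeze $(i_0,v_1)$ at $f_1$ and distinguish two cases.

**There is a break $r$.** We create one clause with two options. The first is $f_1$, whose weight is at least $(1-\delta)(1-\kappa/2)\ge1-\kappa$. The second is a special option of weight $\kappa$ that combines the side options of $v_{r-1}$ and $v_r$.

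These two side options use disjoint sets of tokens. Indeed, suppose server $j$ has side ports containing clients of both clusters. Write $s$ for the location of $i_{r-1}$ and $u$ for the direction of $f_r$. Then $s_j$ is within $2+\beta$ of both $s+2u$ and $s-2u$. The parallelogram law gives $|s_j-s|^2\le5\beta<\lambda^2$, so $j=i_{r-1}$ by (P1). But the ports of $i_{r-1}$ containing clients of $v_r$ are main, a contradiction.

**There is no break.** For each $r\ge2$, choose a deep client $q_r$ of $v_r$ that lies in no side port. By (P3), it lies in a port of $(i_r,v_r)$. We freeze $(i_M,v_M)$ at a port containing $q_M$, and we create two clauses.

The first clause consists of the two frozen ports. We have

$$x(i_{r-1},v_r)+x(i_r,v_r)\ge1\quad(1\le r\le M),\qquad x(i_r,v_r)+x(i_r,v_{r+1})\le1\quad(1\le r<M).$$

Summing gives $x(i_0,v_1)+x(i_M,v_M)\ge1$, so this clause has weight at least 1.

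The second clause consists of the side options of $v_1,\dots,v_{M-1}$. Its weight is $(M-1)\kappa=1$.

In both cases we resolve $v_1,\dots,v_M$ and retire the inner servers. They have no frozen main ports and need no slots.

### 3.5 Retiring a Set That Meets Its Own Demands

Now suppose there is no chain. We extend $b$ and $\mathrm{dem}$ to sets by summation.

**Lemma 7** *Some nonempty set $F\subseteq S(R)$ satisfies $b(F)\ge\mathrm{dem}(N(F))$.*

**Proof.** For $0\le j\le J$, let $\nu_j$ be the number of rich clusters with positive demand in $N(S(j(5M+5)))$. Some $j<J$ satisfies $\nu_{j+1}\le(1+\delta/2)\nu_j$. Otherwise $\nu_1\ge1$ and $\nu_J\ge(1+\delta/2)^{J-1}$, contrary to the choice of $J$.

Let $\rho=j(5M+5)+5$, and let $F$ consist of $S(\rho)$ and all servers reachable from it along arcs. This set contains the server at $z$. Since there is no chain, $F\subseteq S(\rho+5M)\subseteq S(R)$. Write

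$$b(F)-\mathrm{dem}(N(F))=\sum_{v\in N(F)}\Big(\sum_{i\in F}g(i,v)-\mathrm{dem}(v)\Big).$$

A cluster with zero demand contributes a nonnegative term. So does an arc, by Lemma 6, because its head is in $F$ and its tail has credit 0.

All other clusters in the sum are rich and have positive demand. The $\nu_j$ clusters among them that lie in $N(S(\rho-5))$ have all their servers in $F$, so each contributes at least $\delta/2$. At most $\nu_{j+1}-\nu_j\le\delta\nu_j/2$ clusters remain, and each contributes at least $-1$. □

Since $|S(R)|\le L$, we can find an inclusion-minimal set $F$ as in Lemma 7 by exhaustive search.

**Lemma 8** *There are values $y(i,v)\ge0$ on the main items $(i,v)$ with $i\in F$ such that $\sum_i y(i,v)=\mathrm{dem}(v)$ for all $v\in N(F)$ and $\sum_v y(i,v)\le b_i$ for all $i\in F$.*

**Proof.** Suppose not. By the max-flow min-cut theorem, some $Y\subseteq N(F)$ has $\mathrm{dem}(Y)>b(F_Y)$, where $F_Y$ is the set of servers of $F$ with a main item in $Y$. The proper subset $F'=F\setminus F_Y$ then satisfies

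$$b(F')>\mathrm{dem}(N(F))-\mathrm{dem}(Y)\ge\mathrm{dem}(N(F')).$$

In particular, $F'$ is nonempty. This contradicts the minimality of $F$. □

Among all such $y$, we choose one that maximizes $\sum x(i,v)\,y(i,v)$. For each $v\in N(F)$ we create a clause with the following options.

- Every fixed item of $v$, frozen at a port that contains all clients of $v$.
- The side option of $v$, if $v$ is supported.
- For each $y(i,v)>0$, a regular option of weight $y(i,v)$ that asks $i$ to serve the whole item $(i,v)$. We call this an *assigned* option.

The total weight is $\phi(v)+\mathrm{dem}(v)\ge1$. We resolve all clusters of $N(F)$ and retire $F$.

It remains to define the slots of a server $i\in F$. Its regular options are its frozen main ports and its assigned options. Their total weight is at most the total weight of its main items plus the adjustments made in stages 2 and 3 of the credits.

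- If $i$ is simple, it has at most two main items, and the total is at most $(1-\delta)+\delta=1$. We give it one slot.
- If $i$ is compound, the total before stage 3 is at most $1+C\delta$. If it has a free anchor, stage 3 reduces this to at most 1, and we give it one slot.
- If $i$ is compound and has no free anchor, we give it two slots. One is for the options on one chosen main axis, and the other is for all remaining main axes.

In the last case, every main axis has an anchor that is now frozen and has weight at least $\eta/2\ge C\delta$. Hence the total weights $\sigma_1$ and $\sigma_2$ on the two slots are each at most 1.

For such a server we also add a *guard clause* with three options that ask for nothing. Two are regular and use the two slots, with weights $1-\sigma_1$ and $1-\sigma_2$. The third is special, uses the token of $i$, and has weight $C\delta$. These weights sum to at least 1.

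This completes the description of a step. When a server retires, all clusters containing its live main ports are resolved, so the invariants are maintained. By (2), no client remains once all servers have retired.

**Lemma 9** *The clauses satisfy (W1)–(W3). In an admissible selection, each server is asked either for at most one main item and at most one side item, or for two main items on different axes.*

**Proof.** We checked (W1) and (W2) above.

A frozen side port has weight less than $\eta+\delta\le\kappa$ by Lemma 4(a), and $C\delta\le\kappa$. So all special options have weight at most $\kappa$. Each involves at most two clusters, and hence at most $2C$ tokens.

The token of a server is used by at most $C$ frozen ports, one guard option, and options that come from resolved clusters. Each resolved cluster gives rise to at most one such option. Resolved clusters are disjoint sets of ports, and each relevant one contains a port of a server within distance 4 of the given server. By (P1), there are at most $C$ of them. This proves (W3).

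For the last claim, a server with two slots loses either a slot or its token to its guard clause. □

## 4 Computing the Placement

### 4.1 Selecting the Options

**Lemma 10** *An admissible selection of one option from each clause can be found in polynomial time.*

**Proof.** Scale the weights down so that each clause has total weight exactly 1. Form a bipartite multigraph with the clauses on one side. The other side consists of the slots and one *private node* for each special option. Each option is an edge from its clause to its slot or private node.

Multiplying the weights by $1/\kappa$ gives a flow. It sends $1/\kappa$ units out of every clause, at most $1/\kappa$ into every slot, and at most 1 into every private node. There is an integral flow with the same bounds.

König's edge-coloring theorem states that a bipartite multigraph of maximum degree $\Delta$ decomposes into $\Delta$ matchings. The integral flow thus decomposes into $1/\kappa=2^{12C^2}$ matchings. Each covers all clauses, and each private node occurs in at most one of them.

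Two private nodes *conflict* if their options share a token. By (W3), the conflict graph has degree at most $6C^2$. We greedily color its edges with $12C^2$ colors, so that each color class is a matching. For each color in turn, we halve the number of our matchings as follows.

Pair up the matchings. The symmetric difference of a pair consists of cycles and paths. Both matchings cover all clauses, so each path ends at two non-clause nodes, one covered by each matching. Every private node used by the pair is the end of a path.

Build one auxiliary graph on the ends of the paths of all pairs, with a separate vertex for each end. Join the two ends of each path, and join private nodes that have a conflict of the current color. This graph is a union of two matchings, so it is bipartite. Fix a bipartition.

Now merge each pair. On every path, keep the matching that covers the end in the first part. Elsewhere keep the first matching of the pair. The merged matchings cover all clauses and use a subset of the private nodes used before. No two private nodes still in use have a conflict of the current color.

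After $12C^2$ rounds one matching remains, and it has no conflicts. □

### 4.2 Choosing the Levels

Fix an admissible selection. By Lemmas 5 and 9, every server can do what it is asked, at any working level of its retiring step or at any bottom level. An inner server of a chain is asked for no main item, so it can also serve one main item of our choice.

The clients removed at the beginning of a step are already accounted for. We must choose the levels so that the clients of all resolved clusters are covered.

**Observation 4** *Suppose server $i$ serves the item $(i,v)$ at a working level $t$. Let $q$ lie in a port of $v$ whose owner moves by at most a level $t'$, where $\alpha\le t'<t$. Then $q$ is covered.*

**Proof.** By Lemma 1(b), either that owner covers $q$, or $q$ is within $5\sqrt{t'}$ of the tip of that port. In the latter case, $q$ is within $5\sqrt{t'}+\alpha$ of a tip of $(i,v)$. By (1), this is at most $t^2$. □

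#### 4.2.1 The servers of a chain

We use the notation of Section 3.4. If $f_1$ is selected, every inner server $i_r$ serves $f_{r+1}$ at a working level. All clients of $v_1,\dots,v_M$ are then covered.

Suppose $f_1$ is not selected. We define two indices $p\le\ell$.

- If the clause was built from a break $r$, let $p=\ell=r-1$.
- Otherwise, let $v_p$ be the cluster whose side option was selected in the second clause, and let $\ell=M-1$.

Each server $i_r$ with $1\le r\le\ell$ serves $(i_r,v_r)$. For $r<p$ it does so at a working level, and these levels increase with $r$. For $p\le r\le\ell$ it does so at the bottom level $\tau_r$. Each inner server $i_r$ with $r>\ell$ serves $f_{r+1}$ at a working level.

We check the clusters $v_r$ in order.

- For $r<p$, all clients lie in $f_r$, whose owner moves by a lower level than $i_r$. For $r=1$ this follows from Observation 2. So Observation 4 applies.
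- A client of $v_p$ lies in a side port or in a port of $(i_p,v_p)$. All these ports are served.
- For $p<r\le\ell+1$, the clients that are not deep are covered by $i_{r-1}$, by Lemma 1(b). If the clause was built from the break $r$, the deep clients lie in side ports, which are served. Otherwise they are within $10\sqrt{\tau_{r-1}}\le\tau_r^2$ of $q_r$. In that case $i_r$ serves a port containing $q_r$ at a level of at least $\tau_r$, so it covers them.
- For $r>\ell+1$, the port $f_r$ is served.

The third item needs a comment when $r=M$ and there is no break. The frozen port of $i_M$ is then selected. After this step, all live main ports of $i_M$ have close tips. So $i_M$ is never an inner server of a later chain, and it moves by a working level, which exceeds $\tau_M$.

#### 4.2.2 The servers of a set $F$

Let $F$ be a set retired as in Section 3.5. If the clause of a cluster selects a frozen port or the side option, all clients of that cluster are covered. So only assigned options need attention.

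For $U\subseteq F$, call $i\in U$ *blocked in $U$* if an assigned option $(i,v)$ is selected and some client of $v$ has all its main ports owned by servers of $U\setminus\{i\}$. Ports and masses here are those of the step in which $F$ retires.

**Lemma 11** *Every nonempty set $U\subseteq F$ contains a server that is not blocked in $U$.*

**Proof.** Recall that $y$ maximizes $\sum x(i,v)\,y(i,v)$. By linear programming duality, there are numbers $\pi_i$ for $i\in F$ and $\psi_v$ for $v\in N(F)$ such that

$$\pi_i+\psi_v\ge x(i,v)$$

for every main item with $i\in F$, with equality when $y(i,v)>0$.

Suppose every $i\in U$ is blocked, by a cluster $v_i$ and one of its clients. The clusters $v_i$ are distinct, because each clause selects one option. Let $A_i\subseteq U\setminus\{i\}$ be the set of owners of the main ports containing that client.

By (2), the sum $\mu_i=\sum_{j\in A_i}x(j,v_i)$ is at least $1-\kappa/2$. Also $|A_i|\le C$. Using $e^x\ge1+x$ and the Cauchy–Schwarz inequality, we obtain

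$$\sum_{j\in A_i}x(j,v_i)\,e^{x(j,v_i)}\ \ge\ \mu_i+\frac{\mu_i^2}{C}\ >\ 1 .$$

For $j\in A_i$, the dual conditions give $\pi_j\ge\pi_i-x(i,v_i)+x(j,v_i)$. Therefore

$$\sum_{j\in A_i}x(j,v_i)\,e^{\pi_j}\ >\ e^{\pi_i-x(i,v_i)}\ \ge\ \big(1-x(i,v_i)\big)\,e^{\pi_i}.$$

Sum this inequality over $i\in U$. The items of a server $j$ have total mass at most 1, and $j\notin A_j$. So the coefficient of $e^{\pi_j}$ on the left is at most $1-x(j,v_j)$, which is its coefficient on the right. This contradicts the strict inequality. □

Starting with $U=F$, we repeatedly remove a server that is not blocked in $U$ and give it the lowest unused working level. There are enough levels, since $|F|\le L$.

Consider a selected assigned option $(i,v)$ and a client $q$ of $v$. Server $i$ was not blocked when it was removed, so $q$ lies in a main port of one of the following:

- server $i$ itself;
- a server of $F$ with a lower level;
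- a server outside $F$, which moves by at most $\alpha$ by Observation 2.

In the first case $i$ covers $q$. In the other two cases Observation 4 applies.

Thus all clients are covered. Every server placed in this section moves by at most $t_0\le h/2$, as Section 2.2 requires. The construction has at most $k$ steps, and each takes polynomial time. Together with Lemmas 2 and 10, this proves our result.

**Theorem 12** *For every fixed dimension $d$ there is a constant $\varepsilon_d>0$ such that the facility-location movement problem in $\mathbb{R}^d$ under the Euclidean distance, equivalently the constrained $k$-center problem, has a deterministic $(2-\varepsilon_d)$-approximation algorithm running in time polynomial in $n+k$.*

**Remark:** Together with [8], Theorem 12 places the approximation threshold in the plane between 1.8279 and $2-\varepsilon_2$, unless P=NP. Its exact value remains open. Our proof uses the fixed dimension both in the preprocessing and in Lemma 7, and it gives no ratio below 2 that is independent of $d$.
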